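# SONAR: Learning to Control Unknown Unstable Dynamical Systems with Long-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm for linear-quadratic-Gaussian (LQG) control of an unknown, partially observed linear dynamical system from a single trajectory. The system may be unstable, and no stabilizing controller is supplied. The regret against the optimal controller is $\tilde O(\sqrt T)$, with constants that depend only on the dimensions, the innovation covariance, and the peak gains of the Kalman filter and the optimal loop. The bound involves no spectral gap, mixing time, controllability constant or observability constant, and eigenvalues may be complex. An additive term is exponential in the dimensions, which is unavoidable. No initial phase of bounded length and energy can find a stabilizing controller on this class. The algorithm therefore waits for an instability to appear, locates its frequency, probes that frequency, and redesigns the controller by convex programming. For a system of order $d$, it needs $O(d^2)$ redesigns whatever the horizon.

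## 1 Introduction

Linear dynamical systems (LDS) are used both to forecast a process and to steer it. The standard model is

$$h_{t+1}=Ah_t+Bx_t+\eta_t,\qquad y_t=Ch_t+Dx_t+\zeta_t, \tag{1}$$

with hidden state $h_t\in\mathbb R^d$, input $x_t\in\mathbb R^n$, observation $y_t\in\mathbb R^m$ and Gaussian noise. If the parameters are known, the Kalman filter forecasts optimally, and linear feedback on its state estimate controls optimally.

If they are unknown, guarantees usually deteriorate as the system's memory grows. This matters because physical systems mix fast and slow variables, and finer sampling lengthens every memory. Rashidinejad, Jiao and Russell (2020) showed that the deterioration can be avoided in forecasting. Their algorithm SLIP has polylogarithmic regret however slowly the Kalman filter forgets. It requires real filter eigenvalues, no inputs, and an excitation condition. They also proved that no small fixed bank of filters covers complex eigenvalues.

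We ask whether long memory can also be made harmless in *control*, for arbitrary eigenvalues and with no prior stabilization. The main obstacle is a slowly growing mode. It can be invisible through any affordable exploration phase and still explode before the horizon $T$. Moreover, each change of controller can multiply the signal by a constant, and slow modes may not decay before the next change. Even $O(\log T)$ changes could then cost a power of $T$.

We make the following contributions.

**1. Black-box control with regret independent of memory:** Theorem 1 gives $\tilde O(\sqrt T)$ regret in polynomial time, uniformly over systems whose Kalman filter and optimal loop have bounded gain. We call the algorithm the spectral online adaptive regulator (SONAR).

**2. Approximation adapted to observed frequencies:** Theorem 2 approximates the optimal loop using only the part of its transfer function that has been measured.

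**3. A bound on redesigns that does not grow with $T$:** Every large peak in the trajectory lies near a pole that the learner has not yet resolved (Lemma 5). This limits the number of redesigns to $O(d^2)$.

**4. Limits of other approaches:** Proposition 1 rules out stabilizing first and optimizing afterwards. It also shows that a term exponential in $d$ is necessary.

## 2 Related work

Prediction without identification was studied by Hazan, Singh and Zhang (2017), Tsiamis and Pappas (2020), Rashidinejad et al. (2020), and Marsden and Hazan (2026), among others. There the learner's errors do not feed back into the system.

For unknown LQG systems, $\tilde O(\sqrt T)$ regret is due to Simchowitz, Singh and Hazan (2020); see also Mania, Tu and Recht (2019). They assume a stable system or a given stabilizing controller, and their bounds depend on its decay rate. Lale et al. (2020) obtain polylogarithmic regret against persistently exciting policies. Spectral filters reduce the dependence of the running time on the stability margin, but the regret stays polynomial in its inverse (Brahmbhatt et al., 2025). Liu (2026) studies minimax rates on fixed parameter sets. Lower bounds of order $\sqrt T$ on expected regret appear in Simchowitz and Foster (2020) and Ziemann and Sandberg (2022).

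Without a stabilizing controller, Abbasi-Yadkori and Szepesvári (2011), Chen and Hazan (2021) and Lale et al. (2022) treat fully observed states. Suggala et al. (2024) sketch a partially observed extension under strong controllability and observability. To our knowledge, no earlier sublinear regret bound for black-box LQG control is uniform in the memory.

We borrow several ideas:

- Inputs that dominate all earlier signals come from Chen and Hazan (2021).
- Switching when a controller is falsified is classical (Fu and Barmish, 1986).
- Feedback loops are viewed as projections by Doyle, Georgiou and Smith (1993). Convex design of closed-loop responses is developed by Wang, Matni and Doyle (2019).
- Our estimator combines dyadic Hankel matrices (Lee, 2020) with nuclear norm regularization (Recht, Fazel and Parrilo, 2010; Sun, Oymak and Fazel, 2022).
- The region in Section 5 is a version of the sawtooth domains of harmonic analysis.

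## 3 Preliminaries and problem formulation

### 3.1 Notation

Let $p=m+n$. We write $|\cdot|$ for the Euclidean and operator norms. Integrals over the unit circle $\mathbb T$ use normalized measure.

A *filter* is a matrix function $g(\lambda)=\sum_{j\ge0}g_j\lambda^j$ analytic near the closed unit disc. It acts on a signal $u_1,u_2,\dots$ by $(gu)_s=\sum_{j<s} g_ju_{s-j}$. Set

$$\|g\|_\infty=\max_{\mathbb T}|g|,\qquad \|g\|_2^2=\sum_j\|g_j\|_F^2,\qquad \|g\|_{TV}=\|g\|_\infty+\int_{\mathbb T}|g'|.$$

For signals, $\|\cdot\|$ is the $\ell_2$ norm on the time range under discussion.

Fix $T\ge10$, a failure probability $\delta\in(0,1)$, and a gain bound $\Gamma\ge1$. Put

$$M=\lceil \Gamma dp\log(T/\delta)\rceil .$$

We write $a\lesssim b$ for $a\le M^cb$. The letter $c$ denotes absolute constants that **never depend on the algorithm's tuning parameters**. A filter is *tame* if $\|g\|_{TV}\lesssim1$.

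### 3.2 Problem statement

The learner chooses $x_t$, then sees $y_t$ and pays $|z_t|^2$, where $z_t=(y_t,x_t)$. Positive definite weights on $y_t$ and $x_t$ can be absorbed by rescaling.

Assume the initial state has the stationary covariance of the Kalman filter. Under every policy, (1) is then equivalent to its innovation form (Kailath, Sayed and Hassibi, 2000):

$$\hat h_{t+1}=A\hat h_t+Bx_t+Ke_t,\qquad y_t=C\hat h_t+Dx_t+e_t,\qquad \hat h_1=0. \tag{2}$$

The innovations $e_t\sim\mathcal N(0,V)$ are independent and do not depend on the policy. We take (2) as the model.

Let $x_t=F\hat h_t$ be the optimal stationary controller. We assume that both Riccati equations have stabilizing solutions. Thus the eigenvalues $a_1,\dots,a_{2d}$ of $G=A-KC$ and $A+BF$ lie in the open unit disc. We call them *poles* and call $w_i=1-|a_i|$ their *widths*. The widths may be arbitrarily small, and $A$ may be unstable.

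Define

$$W(\lambda)=[I,\,-D]-\lambda C(I-\lambda G)^{-1}[K,\;B-KD],$$

$$X(\lambda)=\begin{bmatrix}I\\0\end{bmatrix}+\lambda\begin{bmatrix}C+DF\\F\end{bmatrix}(I-\lambda(A+BF))^{-1}K.$$

The filter $W$ computes the Kalman prediction error, so every trajectory satisfies $Wz=e$. The optimal trajectory is $z^\star=Xe$, and $WX=I$. Our quantitative assumption is

$$\|W\|_\infty,\ \|X\|_\infty,\ |V|,\ |V^{-1}|\ \le\ \Gamma. \tag{3}$$

The goal is to bound

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(|z_t|^2-|z^\star_t|^2\big).$$

The columns of $X$ are the responses of least energy to a single innovation. First-order optimality therefore gives

$$\sum_{t\ge s}X_{t-s}^\top u_t=0\quad\text{whenever } u\in\ell_2,\ Wu=0,\ u_1=\dots=u_s=0. \tag{4}$$

### 3.3 Improper learning

We do not estimate $A,B,C$. The object we learn is

$$P=I-XW.$$

It satisfies $P^2=P$ and $z-z^\star=Pz$. For $|\mu|\le1$, the range of $P(\mu)$ is the $n$-dimensional space $\ker W(\mu)$. Let $R(\mu)$ be the orthogonal projection onto this space.

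A *design* is a tame filter $Q$ with real coefficients such that

$$Q^2=Q,\qquad Q_0=\begin{bmatrix}0&*\\0&I_n\end{bmatrix}.$$

By Lemma A.1, $P$ is a design. To *run $Q$ with excitation $r$* means to choose each $x_s$ so that the last $n$ coordinates of $u=Q(z-r)$ vanish at time $s$. This rule does not use $y_s$.

The rule forces all of $u$ to vanish. Indeed $Qu=u$, so a first nonzero term would satisfy $u_s=Q_0u_s=0$. Running $P$ without excitation is optimal control.

### 3.4 Systems with long memory

Every system in Section 3.2 satisfies (3) for some $\Gamma$, provided $V\succ0$. The next example shows that $\Gamma$ can stay bounded while all decay rates vanish.

**Example 3.1.** Let $U$ be orthogonal and $0<b\le1/2$. Take

$$A=(1+b)U,\quad B=\pm bU,\quad K=2bU,\quad C=V=I,\quad D=0.$$

The system is unstable, and $b$ plays the role of a sampling step. Since $G=(1-b)U$, we have $\|W\|_\infty\le1+\sqrt5$.

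The control Riccati solution is $(s/b)I$ with $s=1+b+\sqrt{1+(1+b)^2}$. Hence $|F|\le s\le3.31$ and $|A+BF|=(1+b)/(1+bs)\le1-b/2$. So $\Gamma=15$ works for all $b$ and $U$, and also for direct sums with different values of $b$.

**Proposition 1 (Lower bounds).**

1. *In Example 3.1 take $d=1$ and $U=1$. Suppose a procedure runs for $\tau$ steps with $\sum x_t^2\le\mathcal E$ and returns a finite-dimensional linear time-invariant controller. For one of the two signs, that controller is stabilizing with probability at most $(1+b\tau\sqrt{\mathcal E})/2$.*
2. *Let $d=m=n$ be large and $T=\lfloor d/2\rfloor$. Every algorithm has regret at least $2^{d/2}$, with probability at least $1/2$, on some system with $\Gamma=O(1)$.*

For instance, with $b=T^{-0.9}$ the uncontrolled mode grows by $\exp(\Omega(T^{0.1}))$ within the horizon. Yet a phase with $\tau=\mathcal E=T^{0.55}$ stabilizes it with probability only $1/2+o(1)$.

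## 4 SONAR: Spectral online adaptive regulator

The algorithm monitors Fourier sums at all time scales. For a signal on $[1,L]$ and $\alpha\ge0$, define

$$[u]_\alpha=\max_{I,\ \xi\in\mathbb T}\frac{\big|\sum_{s\in I}u_s\xi^{-s}\big|}{\mathrm{wt}_\alpha(I)},\qquad \mathrm{wt}_\alpha(I)=|I|^{1/2}+\alpha\,\frac{|I|^{3/4}}{(\max I)^{1/4}}, \tag{5}$$

where $I$ ranges over subintervals of $[1,L]$. The first term of the weight allows for white noise. The second allows for a transient of size $\alpha$.

The tuning parameters $\Lambda,\kappa,1/\varepsilon,\theta$ are integer powers of $M$. Their exponents are absolute constants, chosen in this order, each large enough given the preceding ones. Put

$$\Theta=\theta^{22d},\qquad \alpha_k=\Theta^{2k}.$$

Time is divided into *epochs*, each with its own clock $s=1,2,\dots$. In an epoch, the design and the statistic (5) use only that epoch's signal. Epochs are grouped into *cycles*.

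**Algorithm 1 (SONAR).** *Inputs:* $T,\delta,d,\Gamma$. Start with $\Omega=\emptyset$, $H=0$, $\xi=1$ and $Q=\mathrm{diag}(0,I_n)$. Repeat the following cycle until time $T$.

1. **Probe and listen.** Let $v(\lambda)=(1-\xi\lambda)^{-1/2}+(1-\bar\xi\lambda)^{-1/2}$, with Taylor coefficients $v_j$. Run $p$ epochs.
   - In the $i$-th of them, which is epoch $k$ overall, run $Q$ with $r_s$ equal to $\Theta^{2k-1}v_{s-1}$ times the $i$-th unit vector.
   - Evaluate the ratios in (5) for $z$, with $\alpha=\alpha_k$, at the $8T$-th roots of unity. When one exceeds $\Lambda$, end the epoch with an *alarm* and record the frequency of the largest.
   - In the first cycle, end each epoch after $22d$ steps instead.
2. **Estimate, during step 1 and at most twice.** Let $H'=T^{1/4}$ if $H=0$, and $H'=T^{1/2}$ if $H=T^{1/4}$. Let $N=\lceil\theta^2H'\rceil$.
   - While $H<T^{1/2}$, add independent $\mathcal N(0,I_p)$ dither to $r_s$ in the window $2\alpha_k^4N<s\le(2\alpha_k^4+1)N$ of each epoch.
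   - If an epoch completes its window without an alarm, compute estimates $\hat W,\hat P$ (Appendix D). Set $H=H'$, abandon the cycle, and go to step 4.
3. **Mark.** Let $L$ be the length of the cycle's shortest epoch. Add $(1-1/L)\xi$ and its conjugate to $\Omega$. Then, except in the first cycle, replace $\xi$ by the frequency recorded in that epoch.
4. **Redesign.** Compute a new $Q$ by the convex program in Appendix E.

If a subroutine fails, or more than $14d^2$ cycles begin, play zero from then on.

**Theorem 1 (Regret of SONAR).** *There is an absolute constant $c_0$ such that, for every system (2) satisfying (3), with probability at least $1-\delta$,*

$$\mathrm{Regret}(T)\ \le\ M^{c_0}\sqrt T+M^{c_0\,p\,d^3},\qquad M=\lceil\Gamma dp\log(T/\delta)\rceil .$$

*The algorithm uses $\mathrm{poly}(T,M)$ operations on real numbers.*

**Remark 1.** For fixed $d,p,\Gamma,\delta$, the second term is polylogarithmic in $T$. The factor multiplying $\sqrt T$ is polynomial in all parameters. Upper bounds on $d$ and $\Gamma$ suffice as inputs.

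## 5 Approximation error: Smoothing away from the marks

The learner can determine $R(\mu)$ deep inside the disc and in cones that end near the marks $\Omega$. We approximate $P$ using only its values there.

Let $\ell=\lceil\log T\rceil$, $\varepsilon\le1/(4\ell^2)$ and $0\le H\le T$. Let $\Omega$ be nonempty and closed under conjugation, with $|\Omega|\lesssim1$ and $|\omega|\le1-1/T$ for all its elements. Define

$$\psi(\lambda)=\Big(H+\sum_{\omega\in\Omega}(1-\omega\lambda)^{1/\ell-1}\Big)^{-1},\qquad \varphi(\lambda)=\lambda e^{-\varepsilon\psi(\lambda)}.$$

Composition with $\varphi$ preserves both the gain bound and the identity $P^2=P$.

**Theorem 2 (Smoothed loop).** *The filter $P\circ\varphi$ is a design. Moreover:*

1. *For $\lambda\in\mathbb T$,*
$$|P(\lambda)-P(\varphi(\lambda))|\lesssim\sum_i\frac{w_i}{|1-a_i\lambda|}\min\Big\{1,\ \frac{\varepsilon\min_\omega|1-\omega\lambda|}{|1-a_i\lambda|}\Big\}.$$
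2. $\|P-P\circ\varphi\|_2^2\lesssim1/(1+H)$.
3. *Each $\mu\in\varphi(\mathbb T)$ satisfies either $H(1-|\mu|)\gtrsim\varepsilon$, or $1-|\mu|\gtrsim\varepsilon|1-\omega\mu|$ for some $\omega\in\Omega$.*

*Proof.* Let $\sigma=H+\sum_\omega|1-\omega\lambda|^{1/\ell-1}\ge1/2$. On the closed disc, $|1-\omega\lambda|^{1/\ell}\in[1/3,2]$. Each term of $1/\psi$ has argument at most $(1-1/\ell)\pi/2$ in absolute value, so $\mathrm{Re}(1/\psi)\ge\sigma/\ell$. Consequently

$$\frac1\sigma\le|\psi|\le\frac\ell\sigma\le3\ell\min_\omega|1-\omega\lambda|,\qquad \mathrm{Re}\,\psi\ge\frac{|\psi|}{\ell},\qquad|\psi'|\le3\sigma^2|\psi|^2\le3\ell^2 .$$

Thus $\varphi$ maps the closed disc into itself, fixes $0$, has real coefficients, and satisfies $|\varphi'|\le2$.

Fix $\lambda\in\mathbb T$. Join it to $\varphi(\lambda)$ by the path $\lambda_x=\lambda e^{-x\psi/|\psi|}$, $0\le x\le\varepsilon|\psi|$, where $\psi=\psi(\lambda)$. The path has speed at most one, and $1-|\lambda_x|\ge x/(2\ell)$. Hence

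$$|1-a_i\lambda_x|\ge\max\Big\{\frac x{2\ell},\,|1-a_i\lambda|-x\Big\}\ge\frac{|1-a_i\lambda|+x}{5\ell}.$$

Lemma A.1 now gives

$$|P'(\lambda_x)|\lesssim\sum_i \frac{w_i}{(|1-a_i\lambda|+x)^{2}}.$$

Integrating in $x$ proves part 1. Since $\int_{\mathbb T}w_i|1-a_i\lambda|^{-2}\le1$, the same bound shows that $P\circ\varphi$ is tame. It also gives $\int|P-P\circ\varphi|\lesssim\max|\psi|\lesssim1/(1+H)$. Both filters are bounded, so part 2 follows.

For part 3, $\mu=\varphi(\lambda)$ satisfies $1-|\mu|\ge\varepsilon/(2\ell\sigma)$. Bound $\sigma$ by $|\Omega|+1$ times its largest term. If that term is $H$, the first alternative holds. Otherwise the second holds, because $|1-\omega\mu|\le|1-\omega\lambda|+\varepsilon|\psi|\le2|1-\omega\lambda|$. ∎

## 6 Proof roadmap of Theorem 1

Draw the dither $\gamma_1,\dots,\gamma_T$ in advance. By Bernstein's inequality, a trigonometric polynomial of degree at most $T$ attains at least half its maximum on the $8T$-th roots of unity. Gaussian tails and a union bound therefore give

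$$[e]_0+[\gamma]_0\lesssim1 \tag{6}$$

with probability at least $1-\delta/3$. Lemmas 3 and 7 each exclude a further event of probability $\delta/3$. We work outside these failure events.

Lemmas 1–6 are proved together by induction over the run. The proof for an epoch uses only that its $Q$ is a design, that it satisfies Lemma 4 (after the first cycle), and that earlier epochs satisfy Lemma 1. The proof for a redesign uses only data already collected. The implied constants stay the same throughout.

### 6.1 Measurement

**Lemma 1 (Epochs).** *Throughout epoch $k$, $[z]_{\alpha_k}\lesssim\Lambda$. No alarm occurs in its first $22d$ steps.*

**Lemma 2 (Probing).** *Let $\omega\in\Omega$ and $|1-\omega\mu|\le\theta(1-|\mu|)$. From the cycle that produced $\omega$, one can compute $R(\mu)$ to within $\varepsilon$ in polynomial time.*

**Lemma 3 (Estimation).** *Whenever $H>0$, we have $\|\hat W-W\|_2^2+\|\hat P-P\|_2^2\le1/(\theta H)$.*

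By Theorem 2, these two sources of information cover $\varphi(\mathbb T)$. This makes the redesign possible.

**Lemma 4 (Convex relaxation).** *Step 4 returns a design with*

$$\|(I-Q)(P\circ\varphi)\|_\infty\lesssim\varepsilon,\qquad\|Q-P\|_2^2\lesssim1/(1+H).$$

### 6.2 Number of redesigns

Call a pole $a_i$ *resolved* if $|a_i-\omega|\le2\kappa w_i$ for some $\omega\in\Omega$.

**Lemma 5 (Alarms locate poles).** *Suppose an epoch ends with an alarm after $L$ steps and records the frequency $\xi$. Then some unresolved pole satisfies $|a_i-\xi|\le\kappa w_i$ and $1/L\le\kappa w_i$.*

**Lemma 6 (Few cycles).** *At most $14d^2$ cycles begin.*

*Proof.* Number the completed cycles after the first by $j=1,2,\dots$. Let $L_j,\xi_j$ be the length and recorded frequency of the shortest epoch of cycle $j$. Let $a^{(j)}$, of width $w^{(j)}$, be the pole given by Lemma 5.

Cycle $j+1$ probes $\xi_j$ and adds the mark $(1-1/L_{j+1})\xi_j$. If $w^{(j+1)}\le w^{(j)}$, then $1/L_{j+1}\le\kappa w^{(j)}$. The new mark then resolves $a^{(j)}$ from cycle $j+2$ onward.

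Each of the $2d$ poles can therefore serve as $a^{(j)}$ for at most two such indices $j$. So the sequence $w^{(j)}$ splits into at most $4d+1$ strictly increasing runs, each of length at most $2d$. This accounts for at most $10d^2$ cycles. There remain the first cycle, at most two abandoned cycles, and the last. ∎

### 6.3 Regret

**Lemma 7 (Regret is quadratic in the deviation).** *For the whole trajectory, $\mathrm{Regret}(T)\lesssim1+\|Pz\|^2$.*

*Proof of Theorem 1.* There are at most $14pd^2$ epochs, so every $\alpha_k$ is at most $\alpha=\Theta^{28pd^2}$. Write $z=\sum_kz^{(k)}$, where $z^{(k)}$ is supported on epoch $k$, of length $L_k$.

After its epoch, $Pz^{(k)}$ has energy $\lesssim\Lambda^2\alpha^2$ by Lemma 1 and Lemma A.2(b). During its epoch, $Pz^{(k)}=(P-Q)z^{(k)}+Qr$. Since $|v_{s-1}|\le2s^{-1/2}$, we have $\|Qr\|^2\lesssim\alpha^2+\theta^2\sqrt T$. Lemma 4 and Lemma A.2(c) give

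$$\|(P-Q)z^{(k)}\|^2\lesssim\Lambda^2\Big(\frac{L_k}{1+H}+\alpha^4\Big).$$

This also holds in the first cycle, where $H=0$.

If $H=\sqrt T$, then $L_k/(1+H)\le\sqrt T$. Otherwise step 2 forces $L_k\le3\alpha^4N$, so $L_k/(1+H)\lesssim\theta^2\alpha^4T^{1/4}$. Summing over epochs and applying Lemma 7,

$$\mathrm{Regret}(T)\lesssim\Lambda^2\theta^2\big(\sqrt T+\alpha^4T^{1/4}\big)\lesssim\Lambda^2\theta^2\big(\sqrt T+\alpha^8\big).$$

Since $\alpha=\theta^{616pd^3}$, this is the stated bound.

The computations consist of Fourier sums, linear algebra and convex programs of size $\mathrm{poly}(T,M)$. After doubling their constants, the programs have inverse-polynomial slack. Their integrals and suprema can be evaluated to that accuracy on polynomial grids. The ellipsoid method therefore solves them in polynomial time. ∎

## 7 Discussion and future work

Order and gain, together with the noise covariance, suffice to bound the cost of learning LQG control, even for unstable systems observed through noise. The memory of the system does not enter separately.

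We have not optimized the exponents and report no experiments, so polynomial time should not be read as a claim of practicality. The additive term leaves a gap between $2^{\Omega(d)}$ and $M^{O(pd^3)}$. It also remains open whether the peak gains in (3) can be replaced by average gains, and whether the result extends to costs that are not quadratic.

## Guide to the appendix

Appendix A contains the filter estimates. Appendix B proves Lemmas 1 and 5. Appendices C, D and E prove Lemmas 2, 3 and 4 and specify the subroutines. Appendix F proves Lemma 7, and Appendix G proves Proposition 1.

## A Norm bounds

### A.1 Bounds on filters

The following is an interior form of the rational Bernstein inequality (see Borwein and Erdélyi, 1996).

**Lemma A.1.** *Let $g$ be a matrix polynomial of degree at most $k$ divided by $\prod_{i=1}^k(1-a_i\lambda)$, where $|a_i|<1$. For $|\mu|\le1$,*

$$|g'(\mu)|\le\|g\|_\infty\sum_i\frac{1-|a_i|^2}{|1-a_i\mu|^2}.$$

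*In particular $\|g\|_{TV}\le(k+1)\|g\|_\infty$, so $W,X,P$ are tame.*

*Proof.* Let $\mathcal B(\lambda)=\prod_i(\lambda-\bar a_i)/(1-a_i\lambda)$. The functions $g/\mathcal B$ and $g/\mathcal B^2$ are analytic and bounded outside the disc. So for $|\mu|<1$,

$$g'(\mu)=\frac1{2\pi i}\oint g(\lambda)\Big(\frac{1-\mathcal B(\mu)/\mathcal B(\lambda)}{\lambda-\mu}\Big)^2d\lambda .$$

By the Poisson formula, the squared modulus of the bracket has mean $(1-|\mathcal B(\mu)|^2)/(1-|\mu|^2)$ on $\mathbb T$. Apply $1-\prod x_i\le\sum(1-x_i)$ to the squared moduli of the factors of $\mathcal B(\mu)$. The case $|\mu|=1$ follows by continuity. ∎

A sum or product of two tame filters is tame. If $g$ is tame and $\|g\|_\infty\le1/2$, then $(I-g)^{-1}$ and $(I-g)^{-1/2}$ are tame, by termwise differentiation of their power series. Finally, $jg_j=\int\lambda^{1-j}g'(\lambda)$, so a tame filter has $|g_j|\lesssim1/(j+1)$.

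### A.2 Bounds on signals

The weight in (5) is monotone under inclusion of intervals. Hence setting a signal to zero outside an interval does not increase $[\cdot]_\alpha$. We also have

$$[u]_\alpha\le[u]_0\le(1+\alpha)[u]_\alpha,\qquad\text{and}\qquad [u]_\alpha\le2\ \text{ if }|u_s|\le\alpha s^{-1/2}\text{ for all }s.$$

**Lemma A.2.** *Let $g$ be tame. Let $u$ be supported on $[1,L]$, with $L\le T$ and $[u]_\alpha\le1$.*

*(a) On $[1,L]$, $[gu]_\alpha\lesssim1$.*

*(b) For $1\le J<s$,*

$$\Big|\sum_{j\ge J}g_ju_{s-j}\Big|\lesssim J^{-1/2}+\alpha J^{-1/4}(s-J)^{-1/4}.$$

*Also $|(gu)_{L+s}|\lesssim(1+\alpha)s^{-1/2}$ for all $s\ge1$.*

*(c) If $J\ge1$ is an integer and $\|g\|_2^2\lesssim1/J$, then $\|gu\|^2\lesssim L/J+1+\alpha^4$ on $[1,L]$.*

*(d) Let $\beta(\lambda)=\nu/(1-(1-\nu)\zeta\lambda)$, with $0<\nu\le1$ and $\zeta\in\mathbb T$. Let $I\subseteq[1,L]$, $\xi\in\mathbb T$, and $\varrho=\nu\min\{|I|,1/|\xi-\zeta|\}$. Then*

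$$\Big|\sum_{s\in I}(\beta u)_s\xi^{-s}\Big|\lesssim\varrho^{1/4}\,\mathrm{wt}_\alpha(I).$$

*Proof.* Write $t=\max I$.

(a) The Fourier sum of $gu$ over $I$ is at most

$$\sum_{j<t}|g_j|\big(|I|^{1/2}+\alpha|I|^{3/4}(t-j)^{-1/4}\big).$$

Use $\sum_{j<t}(j+1)^{-1}\lesssim1$ and $\sum_{j<t}(j+1)^{-1}(t-j)^{-1/4}\lesssim t^{-1/4}$.

(b) Summation by parts gives

$$\sum_{j\ge J}g_ju_{s-j}=\int_{\mathbb T}\lambda g'(\lambda)\sum_{i\ge J}\frac1{i(i+1)}\sum_{j=J}^i\lambda^{-j}u_{s-j}.$$

The innermost sum is at most $i^{1/2}+\alpha i^{3/4}(s-J)^{-1/4}$. This proves the first claim. For the second, apply the case $\alpha=0$ to $u/(1+\alpha)$ at time $L+s$, with $J=s$.

(c) By (b), the lags $j\ge J$ contribute energy $\lesssim L/J+\alpha^2\sqrt{L/J}$. For the other lags, cut $u$ into blocks of length $J$. The Fourier transform of block $i$ is at most $\sqrt J(1+\alpha i^{-1/4})$. Its response therefore has energy $\lesssim1+\alpha^2i^{-1/2}$, and it occupies two blocks. Sum over $i\le\lceil L/J\rceil$ and apply the AM–GM inequality.

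(d) Since $\|\beta\|_{TV}\le2$, part (a) covers $\varrho>1$. Suppose $\varrho\le1$ and let $o=\beta u$. If $J$ is a geometric random variable with mean $1/\nu$, then $o_s=\nu\,\mathbb E\sum_{j<J}\zeta^ju_{s-j}$. Jensen's inequality gives

$$|o_s|\le\nu^{1/2}+\alpha\min\{\nu^{1/4}s^{-1/4},\ \nu^{1/2}\}. \tag{7}$$

Put $\tau=|\xi-\zeta|$. If $|I|\le1/\tau$, sum (7) over $I$ using $\sum_{s\in I}s^{-1/4}\le2|I|t^{-1/4}$.

If $|I|>1/\tau$, use the recursion $o_s=(1-\nu)\zeta o_{s-1}+\nu u_s$. Since $|1-(1-\nu)\zeta/\xi|\ge\tau/2$, it yields

$$\Big|\sum_{s\in I}o_s\xi^{-s}\Big|\le\frac2\tau\big(\nu\,\mathrm{wt}_\alpha(I)+|o_{t-|I|}|+|o_t|\big).$$

Here $\nu/\tau=\varrho$, $\nu^{1/2}/\tau\le\varrho^{1/2}|I|^{1/2}$, and $\nu^{1/4}/\tau\le\varrho^{1/4}|I|^{3/4}$. Bound the two endpoint terms by (7), taking the first entry of the minimum if $|I|\le t/2$ and the second otherwise. ∎

## B Epochs and alarms

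Let $z$ be the signal of epoch $k$ on its own clock. Then

$$Wz=e-f,\qquad Qz=Qr,$$

where $f$ is the response of $W$ to all earlier epochs.

By induction, the earlier trajectory has $[\cdot]_0\lesssim\Lambda\alpha_{k-1}$. Lemma A.2(b) then gives

$$|f_s|\lesssim\Lambda\alpha_{k-1}s^{-1/2}.$$

By the choice of $\theta$, this implies $|f_s|\le(\alpha_k/\Theta)s^{-1/2}$.

Substituting $z=Pz+X(e-f)$ into $z=Qr+(I-Q)z$ gives the loop equation

$$z=u+\Delta z,\qquad\Delta=(I-Q)P,\qquad u=Qr+(I-Q)X(e-f). \tag{8}$$

By (6) and Lemma A.2(a), $[u]_{\alpha_k}\le[u]_{\alpha_k/\Theta}\lesssim1$.

### B.1 Proof of Lemma 1

The block forms of $P_0$ and $Q_0$ give $\Delta_0^2=0$. Hence

$$z=(I+\Delta_0)\big(u+(\Delta-\Delta_0)z\big).$$

The filter $\Delta-\Delta_0$ is strictly causal. So for some $c$, and for both $\alpha=\alpha_k$ and $\alpha=\alpha_k/\Theta$,

$$[z_{1:s}]_\alpha\le M^c\big(1+[z_{1:s-1}]_\alpha\big).$$

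Before an alarm, $[z]_{\alpha_k}\le2\Lambda$. One more step proves the first claim.

For $s\le22d$, iteration gives $[z_{1:s}]_{\alpha_k/\Theta}\le(2M^c)^{22d}$. On this range, $\mathrm{wt}_{\alpha_k/\Theta}\le(44d/\Theta)\,\mathrm{wt}_{\alpha_k}$. Thus $[z_{1:s}]_{\alpha_k}\le1$ once $\theta\ge8M^c$, and no alarm occurs. ∎

### B.2 Proof of Lemma 5

If $a_i$ is resolved by $\omega$, then $|1-\omega\lambda|\le3\kappa|1-a_i\lambda|$ on $\mathbb T$. Let $\mathcal U$ index the unresolved poles. Theorem 2 and Lemma 4 give, for an absolute $c_1$,

$$|\Delta(\lambda)|\le M^{c_1}\Big(\kappa\varepsilon+\sum_{i\in\mathcal U}\frac{w_i}{|1-a_i\lambda|}\Big),\qquad\lambda\in\mathbb T.$$

We remove the unresolved terms with notch filters. Let $\kappa_0=16dM^{c_1}$, and require $\kappa\ge\kappa_0$ and $M^{c_1}\kappa\varepsilon\le1/4$. Since $\Omega\ne\emptyset$, every unresolved pole has $w_i<1/\kappa$.

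For $i\in\mathcal U$, let $\beta_i$ be the filter in Lemma A.2(d) with $\nu_i=\kappa_0w_i$ and $\zeta_i=a_i/|a_i|$. Define

$$\chi_i=1-\frac{1+\zeta_i\lambda}2\,\beta_i=\frac{(1-\nu_i/2)(1-\zeta_i\lambda)}{1-(1-\nu_i)\zeta_i\lambda},\qquad\chi=\prod_{i\in\mathcal U}\chi_i .$$

On $\mathbb T$ we have $|\chi_i|\le\min\{1,\,2|1-a_i\lambda|/\nu_i\}$. Therefore $\|\chi\Delta\|_\infty\le1/2$. Every product of distinct $\chi_i$ is tame, because each factor has modulus at most one and bounded variation.

Now use $1-\chi=\sum_i(1-\chi_i)\prod_{j<i}\chi_j$ to rewrite (8) as

$$z=(I-\chi\Delta)^{-1}u+\sum_{i\in\mathcal U}\beta_i\,g_iz,$$

where each $g_i$ is tame.

Let $Z=[z]_{\alpha_k}>\Lambda$. The recorded frequency $\xi$ and its interval $I$ attain a ratio of at least $Z/2$. Lemma A.2(a) and (d) give

$$\frac Z2\le M^{c_2}\Big(1+Z\sum_{i\in\mathcal U}\varrho_i^{1/4}\Big),\qquad\varrho_i=\kappa_0w_i\min\Big\{|I|,\frac1{|\xi-\zeta_i|}\Big\}.$$

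Choose $\Lambda\ge4M^{c_2}$. Then some $i\in\mathcal U$ has $\varrho_i\gtrsim1$. For that pole, $1/L\le1/|I|\lesssim w_i$ and $|a_i-\xi|\le w_i+|\zeta_i-\xi|\lesssim w_i$. These implied constants do not depend on $\kappa$, so we choose $\kappa$ larger than they are. ∎

## C Probing analysis: Proof of Lemma 2

Write $\omega=(1-1/L)\xi$. The probe is symmetric in $\xi$ and $\bar\xi$, so this covers both marks of a cycle. Lemma 1 gives $L\ge22d$. Hence

$$\rho:=\Theta^{-2/L}\ge\theta^{-2}.$$

**Step 1: measurement.** Define the $p\times p$ matrix $Y(\lambda)$ whose $i$-th column is

$$\frac{\sum_{s\le L}z_s\lambda^{s-1}}{\Theta^{2k-1}v(\lambda)},$$

computed from the cycle's $i$-th epoch, which is epoch $k$ overall. We claim that

$$|WY|+|QY-Q|\lesssim\Lambda/\Theta\quad\text{if }|\lambda|\le\rho\text{ and }|1-\xi\lambda|\le3(1-|\lambda|). \tag{9}$$

By summation by parts, a signal $u$ has $|\sum_su_s\lambda^{s-1}|\le2a(1-|\lambda|)^{-1/2}$ whenever $[u]_0\le a$ or $|u_s|\le as^{-1/2}$.

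Truncate $z$ and $r$ after time $L$. On $[1,L]$ we have $Wz=e-f$ and $Q(z-r)=0$. At time $L+s$, both $Wz$ and $Q(z-r)$ are $\lesssim\Lambda\alpha_ks^{-1/2}$, by Lemma A.2(b). So is the discarded tail of the probe. In the power series, these tails carry a factor $|\lambda|^L\le\Theta^{-2}$.

Thus noise, dither, $f$ and tails together contribute $\lesssim\Lambda\Theta^{2k-2}(1-|\lambda|)^{-1/2}$. Both summands of $v$ have argument in $(-\pi/4,\pi/4)$, so $|v(\lambda)|\ge(6(1-|\lambda|))^{-1/2}$. Dividing proves (9).

At such a point, $PY=Y-XWY$, so $|QPY-Q|\le1/2$. The projection $Q(\lambda)$ has rank $n$, because its trace is continuous and integer-valued. Hence $PY$ maps the range of $Q$ onto the range of $P$, with inverse of norm at most $2|Q|$. For every row vector $b$ it follows that

$$|bP|\lesssim|bPY|\lesssim|bY|+(\Lambda/\Theta)|b|. \tag{10}$$

**Step 2: a measurement disc near $\mu$.** Let $h=|1-\omega\mu|/2$, so $1/(2L)\le h\le1$. Let $\mathcal D$ be the disc with center $(1-h)\rho\bar\xi$ and radius $h\rho/2$. For $\lambda\in\mathcal D$,

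$$1-|\lambda|\ge1-\rho+h\rho/2\ge h/2,\qquad|1-\xi\lambda|\le1-\rho+3h\rho/2 .$$

So (9) and (10) hold on $\mathcal D$.

Also $1-\rho\le4h\log\Theta$ and $|1-\xi\mu|\le4h$. Thus $|\lambda-\mu|\le(4\log\Theta+6)h\le\theta h$. Both $\lambda$ and $\mu$ are at distance at least $h/\theta$ from $\mathbb T$. Therefore

$$\theta^{-3}\le|1-a_i\lambda|/|1-a_i\mu|\le\theta^3\quad\text{for all }i. \tag{11}$$

Take $3d+1$ equally spaced points $\lambda_j$ on $\partial\mathcal D$. The point $\mu$ lies within $\theta^4$ radii of the center. By discrete Fourier inversion, every polynomial $\pi$ of degree at most $3d$ satisfies

$$|\pi(\mu)|\lesssim\theta^{12d}\max_j|\pi(\lambda_j)|. \tag{12}$$

**Step 3: extrapolation.** For a row vector $b$, let $\mathcal Q(b)$ be the minimum of

$$\sum_j\big(|\pi(\lambda_j)|^2+\Theta^2|\pi(\lambda_j)Y(\lambda_j)|^2\big)$$

over row polynomials $\pi$ of degree at most $d$ with $\pi(\mu)=b$. This is a Hermitian form, computable by least squares.

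Suppose $bP(\mu)=0$. With $q(\lambda)=\det(I-\lambda G)$, the polynomial $\pi(\lambda)=bX(\mu)W(\lambda)q(\lambda)/q(\mu)$ is admissible. By (9) and (11),

$$\mathcal Q(b)^{1/2}\lesssim\Lambda\theta^{3d}|b|.$$

Such rows form an $m$-dimensional space. So the same bound holds on the span of the $m$ lowest eigenvectors of $\mathcal Q$.

Now let $b$ be arbitrary, with minimizer $\pi$. The row $\pi P\prod_i(1-a_i\lambda)$ is a polynomial of degree at most $3d$. Combining (10), (11) and (12),

$$|bP(\mu)|\lesssim\theta^{18d}(\Lambda/\Theta)\,\mathcal Q(b)^{1/2}.$$

Let the rows of $U$ be an orthonormal basis of the span of the $m$ lowest eigenvectors. Then

$$|UP(\mu)|\lesssim\Lambda^2\theta^{21d}/\Theta\le\Lambda^2/\theta.$$

Output $\hat R=I-U^*U$. The orthogonal projections $\hat R$ and $R(\mu)$ have equal rank, so $|\hat R-R(\mu)|=|UR(\mu)|\le|UP(\mu)|$. This is at most $\varepsilon$ by the choice of $\theta$. ∎

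## D Estimation analysis: Proof of Lemma 3

Consider a dither window $\mathcal I$ of length $N$ that fits in the horizon. Let $J$ be the largest power of two not exceeding $N/(M^{c_3}\Lambda^2)$, for a large absolute $c_3$. Since $N\ge\theta^2$, we have $2\le J\le N/2$. Let $\mathcal I^+$ be $\mathcal I$ together with the preceding $J$ times.

The window starts at $2\alpha_k^4N$, so $\mathrm{wt}_{\alpha_k}(I)\le3|I|^{1/2}$ for $I\subseteq\mathcal I^+$. If there is no alarm, then

$$[z]_0\lesssim\Lambda\quad\text{on }\mathcal I^+. \tag{13}$$

We condition on the history at the start of the window. Below, "with high probability" allows total failure probability $\delta/(3T)$ per window, on the event of no alarm. There are at most $T$ windows. Signal norms and inner products are taken over $\mathcal I$.

**Step 1: excitation.** We show that, with high probability, every real filter $\Phi$ of length $J$ satisfies

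$$\|\Phi z\|^2\gtrsim N\|\Phi\|_2^2. \tag{14}$$

For this purpose, continue the design through the window regardless of alarms. Then $z$ on $\mathcal I$ is an affine function of the standard Gaussian vector $(V^{-1/2}e,\gamma)$. The equations $Wz=e-f$ and $Qz=Qr$ show that its linear part has the right inverse $u\mapsto(V^{-1/2}Wu,u)$. This map has norm $\lesssim1$. So the covariance of $z$ is at least $\sigma^2I$, where $1\lesssim\sigma\le1$.

We may therefore write $z=z'+\sigma\gamma'$ in law. Here $\gamma'$ is independent of $z'$, standard Gaussian on the first $N-J$ times of $\mathcal I$, and zero elsewhere. The signal $\Phi\gamma'$ is supported in $\mathcal I$, so for every $u$,

$$\langle\Phi\gamma',\Phi u\rangle=\int_{\mathbb T}\mathrm{tr}(\Phi\,\Sigma_u\Phi^*),\qquad\Sigma_u(\lambda)=\sum_{|j|<J}\sum_s\gamma'_su_{s-j}^\top\lambda^j .$$

The matrix $\Sigma_{\gamma'}(\lambda)$ has mean $(N-J)I$. Its entries are Gaussian quadratic forms whose matrices have Frobenius norm at most $\sqrt{2NJ}$. By the Hanson–Wright inequality, such a form deviates from its mean by at most $c\log(2/\delta')$ times that norm, with probability $1-\delta'$.

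Given $z'$, the entries of $\Sigma_{z'}(\lambda)$ are centered Gaussians of variance at most $2NJ[z']_0^2$, where $[z']_0$ is taken on $\mathcal I^+$. With high probability $[\gamma']_0\lesssim1$, and then (13) gives $[z']_0\lesssim\Lambda$.

A union bound over the frequency grid makes both estimates uniform in $\lambda$. Hence

$$\|\Phi z\|^2\ge\sigma^2\|\Phi\gamma'\|^2+2\sigma\langle\Phi\gamma',\Phi z'\rangle\ge\big(\sigma^2N/2-M^c\Lambda\sqrt{NJ}\big)\|\Phi\|_2^2 .$$

The choice of $c_3$ proves (14).

**Step 2: the penalty.** For a scalar sequence $g_0,\dots,g_{J-1}$, let $\mathcal H_k(g)=(g_{i+j})_{0\le i,j<k}$, and let $g^{\rm rev}$ be its reversal. Define

$$\mathrm{pen}(g)=\sum_{k=1,2,4,\dots,J/2}k^{-1/2}\big(\|\mathcal H_k(g)\|_*+\|\mathcal H_k(g^{\rm rev})\|_*\big),$$

where $\|\cdot\|_*$ is the nuclear norm. For matrix filters, sum over entries.

Let $W^\circ$ be $W$ truncated to lags below $J$. All its Hankel matrices above have rank at most $d+1$. If a matrix $\mathcal H$ has rank $r$, then for every $E$,

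$$\|E\|_*+\|\mathcal H\|_*-\|\mathcal H+E\|_*\le2\sqrt{2r}\,\|E\|_F.$$

To see this, project $E$ off the row and column spaces of $\mathcal H$ to obtain $E_2$. Then $\|\mathcal H+E_2\|_*=\|\mathcal H\|_*+\|E_2\|_*$, and $E-E_2$ has rank at most $2r$. Since $\|\mathcal H_k(g)\|_F\le\sqrt k\|g\|_2$, we conclude that

$$\mathrm{pen}(\Phi)+\mathrm{pen}(W^\circ)-\mathrm{pen}(W^\circ+\Phi)\lesssim\|\Phi\|_2. \tag{15}$$

Next suppose $\Phi_0=[0,*]$. Then $\langle e,\Phi z\rangle=\sum_j\langle\Phi_j,Z_j\rangle$, where $Z_j=\sum_{s\in\mathcal I}e_sz_{s-j}^\top$ and $y_s$ is replaced by zero in $Z_0$.

For an interval $I$ of lags, $\sum_{j\in I}Z_j\lambda^j$ is a sum of the $e_s$ against predictable vectors. By (13), these vectors have norm $\lesssim\Lambda|I|^{1/2}$. Set them to zero whenever they exceed this bound, which changes nothing if there is no alarm. The sub-Gaussian martingale tail bound and a union bound then give $[Z]_0\lesssim\Lambda\sqrt N$ with high probability.

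Now work entrywise. The lags $\lfloor k/2\rfloor\le j<k$ contribute $\langle\mathcal H_k(\Phi),\mathcal H_k(\tilde Z)\rangle$, where $\tilde Z_j=Z_j/(j+1)$ on those lags and is zero elsewhere. Summation by parts gives

$$|\mathcal H_k(\tilde Z)|\le\|\tilde Z\|_\infty\le2k^{-1/2}[Z]_0.$$

These blocks cover the lags below $J/2$, and reversal covers the rest. Therefore, with $\tau=M^c\Lambda\sqrt N$,

$$2|\langle e,\Phi z\rangle|\le\tau\,\mathrm{pen}(\Phi). \tag{16}$$

**Step 3: estimating $W$.** Let $\hat W$ minimize

$$\|W'z\|^2+\tau\,\mathrm{pen}(W')$$

to additive accuracy one, over real filters of length $J$ with $W'_0=[I,*]$ and $\|W'\|_\infty\le M^c$. The filter $W^\circ$ is feasible.

Write $W^\circ z=e-b$, where $b=f+(W-W^\circ)z$. Lemma A.2(b) and the late start of the window give $|b_s|\lesssim\Lambda J^{-1/2}$ on $\mathcal I$. So $\|b\|^2\lesssim\Lambda^4$.

Let $\Phi=\hat W-W^\circ$. Comparing objective values and using (15) and (16),

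$$\tfrac12\|\Phi z\|^2\le1+2\|b\|^2+\tau\big(\mathrm{pen}(\Phi)+\mathrm{pen}(W^\circ)-\mathrm{pen}(\hat W)\big)\lesssim\Lambda^4+\Lambda\sqrt N\|\Phi\|_2 .$$

Combine this with (14) and $\|W-W^\circ\|_2^2\lesssim1/J$ to obtain

$$\|\hat W-W\|_2\lesssim\eta:=\Lambda^2/\sqrt N.$$

**Step 4: estimating $P$.** For a function on $\mathbb T$, let $(\cdot)_+$ retain its strictly positive powers. Applying (4) to shifts of the columns of $P$ gives $(P^*X)_+=0$, that is,

$$(X-W^*X^*X)_+=0.$$

Find a polynomial $\hat X$ and a trigonometric polynomial $\Xi$, both of degree at most $N$ and with real coefficients, such that $\hat X_0=X_0$ and

$$\|\hat X\|_\infty,\|\Xi\|_\infty\le M^c,\qquad\|\hat W\hat X-I\|_2+\|(\hat X-\hat W^*\Xi)_+\|_2\le M^c\eta .$$

These constraints are convex, and $X_0$ is known. They are met by the Fejér means of $X$ and $X^*X$. Indeed, both functions have coefficients $\lesssim1/|j|$, so their Fejér means have $L^2$ error $\lesssim N^{-1/2}$.

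For any solution, put $E=\hat X-X$ and $\Xi'=\Xi-X^*X$. Then $\|WE\|_2\lesssim\eta$ and $\|(E-W^*\Xi')_+\|_2\lesssim\eta$. The function $PE$ has only positive powers, and $WPE=0$. Hence

$$\|E\|_2^2=\langle(E-W^*\Xi')_+,PE\rangle+\langle E,XWE\rangle\lesssim\eta\|E\|_2 .$$

Thus $\hat P=I-\hat X\hat W$ satisfies $\|\hat P-P\|_2\lesssim\eta$. Since $\eta^2\le\Lambda^4/(\theta^2H)$, the lemma follows from the choice of $\theta$. ∎

## E Convex relaxation analysis: Proof of Lemma 4

Write $P^\varphi=P\circ\varphi$. For every $\lambda\in\mathbb T$ we can compute a matrix $\hat R(\lambda)$ within $\varepsilon$ of $R(\mu)$, where $\mu=\varphi(\lambda)$. We use whichever alternative of Theorem 2(3) holds.

- In the second alternative, Lemma 2 applies, because $\theta\ge M^c/\varepsilon$.
- In the first, project orthogonally onto $\ker\hat W(\mu)$. Lemma 3 gives
$$|\hat W(\mu)-W(\mu)|\le\frac{\|\hat W-W\|_2}{\sqrt{1-|\mu|}}\lesssim(\theta\varepsilon)^{-1/2}.$$
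Since $W(\mu)$ has a right inverse of norm at most $\Gamma$, the projection error is at most $\varepsilon$ once $\theta\ge M^c/\varepsilon^3$.

Let $J=(\theta T)^5$. Find a real matrix polynomial $S$ of degree at most $J$ such that

$$S_0=\begin{bmatrix}0&*\\0&I_n\end{bmatrix},\qquad\|S\|_{TV}\le M^c,\qquad\|S-\hat P\|_2^2\le M^c/H,$$

$$|(I-S)\hat R|+|(I-\hat R)S|\le M^c\varepsilon\quad\text{at all $J^2$-th roots of unity}.$$

Omit the constraint involving $\hat P$ when $H=0$. This is a convex feasibility problem.

It has a solution. By Theorem 2(3), $1-|\varphi|\gtrsim\varepsilon/T$ on $\mathbb T$. Cauchy's estimate then shows that $P^\varphi$ is $\theta T$-Lipschitz there. Its Fejér mean of degree $J$ is therefore uniformly within $1/(\theta T)$ of it. Fejér averaging preserves the constant coefficient and does not increase $\|\cdot\|_{TV}$. Theorem 2(2) and Lemma 3 verify the $L^2$ constraint. The identities $(I-P)R=(I-R)P=0$ verify the last constraint.

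Conversely, since $RP=P$ and $(I-P)R=0$, every solution satisfies

$$|(I-S)P^\varphi|+|(I-P^\varphi)S|\lesssim\varepsilon$$

on the grid. Both filters have Lipschitz constants $\lesssim J$, so this extends to all of $\mathbb T$. Hence

$$E:=S-S^2=(I-S)P^\varphi S+(I-S)(I-P^\varphi)S$$

has $\|E\|_\infty\lesssim\varepsilon$. In particular $\|4E\|_\infty\le1/2$, by the choice of $\varepsilon$.

Round $S$ to its Riesz projection:

$$Q=\tfrac12I+\big(S-\tfrac12I\big)(I-4E)^{-1/2}.$$

Since $(2S-I)^2=I-4E$, we have $Q^2=Q$. Since $E_0=0$, we have $Q_0=S_0$, and the first $T$ coefficients of $Q$ require only $T$ terms of the binomial series. The filter $Q$ is tame by Appendix A.1.

Finally, $|Q-S|\lesssim|E|$ pointwise, which gives the first bound of the lemma. Since $P^2=P$, we also have $|E|\lesssim|S-P|$ pointwise. So $\|Q-P\|_2^2\lesssim\|S-P\|_2^2\lesssim1/(1+H)$. ∎

## F Regret decomposition: Proof of Lemma 7

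Let $\tilde z=Pz=z-z^\star$ on $[1,T]$. Then

$$\mathrm{Regret}(T)=\|\tilde z\|^2+2\langle z^\star,\tilde z\rangle.$$

The matrix $P_0$ annihilates the $y$ coordinates, so $\tilde z_s$ is determined before $e_s$ is drawn.

Define the infinite signals $u^{(s)}=P(\tilde z\mathbf 1_{[1,s]})$. Then $u^{(T)}$ agrees with $\tilde z$ on $[1,T]$, and $\|u^{(T)}\|\lesssim\|\tilde z\|$. The difference $u^{(T)}-u^{(s)}$ lies in the kernel of $W$ and vanishes up to time $s$. By (4),

$$b_s:=\sum_{t\ge s}X_{t-s}^\top u^{(T)}_t=\sum_{t\ge s}X_{t-s}^\top u^{(s)}_t .$$

The first expression gives $\sum_s|b_s|^2\lesssim\|\tilde z\|^2$. The second shows that $b_s$ is predictable.

Let $o$ be the part of $X(e\mathbf 1_{[1,T]})$ after time $T$. Then

$$\langle z^\star,\tilde z\rangle=\sum_{s\le T}e_s^\top b_s-\langle o,u^{(T)}\rangle .$$

The variable $\exp\sum_s(e_s^\top b_s-b_s^\top Vb_s/2)$ has mean one. By Markov's inequality, with probability at least $1-\delta/6$,

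$$\sum_se_s^\top b_s\le\frac\Gamma2\sum_s|b_s|^2+\log\frac6\delta .$$

The signal $o$ is centered Gaussian, and $\mathbb E\|o\|^2\lesssim\sum_{j\ge1}\min\{j,T\}/j^2\lesssim1$. So $\|o\|\lesssim1$ with probability at least $1-\delta/6$. Combining these bounds proves the lemma. ∎

## G Lower bounds: Proof of Proposition 1

**Part 1.** Write the controller as $q(\lambda)x=\pi(\lambda)y$, with real polynomials and $q(0)=1$. The two closed-loop characteristic polynomials are

$$(1-A\lambda)q(\lambda)\mp b\lambda\pi(\lambda).$$

Both equal one at zero, and their sum vanishes at $1/A$. So one of them has a root in $(0,1/A]$, and no such controller stabilizes both systems.

Given the same history, the two Kalman predictions differ by the filter $2b\lambda/(1-(1-b)\lambda)$ applied to $x$. On $\tau$ steps this filter has norm at most $2b\tau$. The Kullback–Leibler divergence between the two experiments is therefore at most $2b^2\tau^2\mathcal E$. By Pinsker's inequality, the two success probabilities sum to at most $1+b\tau\sqrt{\mathcal E}$.

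**Part 2.** We adapt the construction of Chen and Hazan (2021) to noisy systems. Take

$$y_t=Ay_{t-1}+x_t+e_t,$$

which is (2) with $C=A$ and $B=D=K=V=I$. Let $A$ have independent $\mathcal N(0,16/d)$ entries. Then $|A|\le12$ with probability $1-e^{-\Omega(d)}$.

On that event, $W=[I-\lambda A,-I]$ is bounded by a constant. The optimal noiseless cost after an output $y$ is at most $144|y|^2$, because the next input can cancel $Ay$. So the remaining energy of an optimal response contracts by $144/145$ at each step. Hence $\Gamma=O(1)$.

Fix the algorithm's randomness. Let $u_t$ be the component of $y_t$ orthogonal to $y_1,\dots,y_{t-1}$. Given the noise, the history through time $t$ reveals $A$ only on the span of $y_1,\dots,y_{t-1}$. Conditionally, $y_{t+1}$ is therefore Gaussian with covariance $16|u_t|^2I/d$.

For $t\le d/2$, the orthogonal complement of $y_1,\dots,y_t$ has dimension at least $d/2$. Shifting a centered Gaussian cannot increase the probability of a centered ball. A chi-squared tail bound thus gives $|u_{t+1}|\ge2|u_t|$ with probability $1-e^{-\Omega(d)}$. Likewise $|u_1|\ge1$ with that probability.

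So with probability $1-o(1)$, the algorithm pays at least $4^{T-1}\ge2^{d-3}$, while the optimal controller pays at most $d^3$. Averaging over $A$ gives a fixed system with $|A|\le12$ for which the claim holds. ∎
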